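# BEST FIT WITH RESPECT TO A σ-LATTICE: RANDOM VECTORS AND RANDOM DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $\mathscr L$ be a σ-lattice of events in a probability space $(\Omega,\mathscr S,\mu)$. For a convex function $\Phi$, write $\Delta_\Phi$ for its Young form (Bregman divergence), and set $J_\Phi(f,h)=\int\Delta_\Phi(f,h)\,d\mu$. Brunk [3] proved that an integrable real $f$ has an $\mathscr L$-measurable best fit $g$ which does not depend on $\Phi$, and that

$$J_\Phi(f,h)\ge J_\Phi(f,g)+J_\Phi(g,h) \tag{1.1}$$

for $\mathscr L$-measurable $h$. One isotonic regression therefore gives the order-restricted maximum likelihood estimate in every one-parameter exponential family. Brunk left open the case of several variables ([3], §7), observing that his methods seemed to reach only sums of functions of one variable. The present paper answers this question for smooth convex functions in general position and orders defined by cones. It then obtains a corresponding theorem for arbitrary distributions on the line.

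Let $f$ take values in an open convex set $U\subset R^d$, $d\ge2$. Let $U$ be ordered by a closed, pointed, solid convex cone in some smooth parametrization with convex range. This covers the stochastic, hazard rate and likelihood ratio orders of multinomial distributions, and the Löwner order of matrices. Let $\Phi$ be smooth with positive definite Hessian. Theorem 4.1 states that $\Phi$ shares its best fits with a second such function, whose Hessian has distinct eigenvalues relative to that of $\Phi$, if and only if

> *the order is a lattice order, given coordinatewise by $d$ functions whose level sets are hyperplanes, and hyperplanes of different families are orthogonal for the Hessian of $\Phi$.*

Two-point spaces already force this. When it holds, one function $g$ is best for a class of convex functions depending on $d$ arbitrary measures. This is true for every σ-lattice, provided the range of $f$ lies in a compact subset of $U$, or $f$ is integrable and the coordinates vary independently (Theorem 3.1).

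The hyperplanes need not be parallel. They are parallel exactly when (1.1) holds, and exactly when least squares belongs to the class (Theorem 4.2). Thus sums are indeed the limit of inequality (1.1), but they are not the limit of the common best fit. For an indecomposable cone, such as the Löwner cone, the best fits determine $\Phi$ up to a factor and an affine term (Corollary 4.1).

The theorem for distributions rests on an identity. Let $G_P(z)=\int dP(y)/(y-z)$, and let $\theta_P(t)\in[0,\pi]$ be the argument of its boundary value at the real point $t$. Theorem 5.1 states that for any two probability distributions on the line the relative entropy is

$$D(P\|Q)=\frac1\pi\int_{-\infty}^\infty dt\int_{\theta_P(t)}^{\theta_Q(t)}\big[\operatorname{Re}G_P(t)-\operatorname{Im}G_P(t)\cot\alpha\big]\,d\alpha . \tag{1.2}$$

The relation $\theta_P\ge\theta_Q$ orders $P$ below $Q$ in a sense lying between the likelihood ratio order and the stochastic order (Theorem 6.1). In this order, every random distribution at finite mean relative entropy from some $\mathscr L$-measurable one has a best $\mathscr L$-measurable fit. The same fit is best for every reweighting of (1.2) (Theorem 6.2). On a finite partially ordered set this yields an explicit max-min formula for the nonparametric maximum likelihood estimate.

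Multivariate isotonic regression with quadratic loss goes back to [17]. Jordan, Mühlemann and Ziegel [11] proved simultaneous optimality for one real functional defined by an identification function. Mühlemann and Ziegel [14] remarked that a vector of such functionals inherits this property for separable losses, and showed that it can fail for a functional paired with its Bayes risk. A counterexample for a different multiclass constraint is in [10]. Section 3 combines the mechanism of [11] and [14] with the Hahn decomposition method of [4] and [5]; see also [1]. The explicit estimate under the hazard rate order [7] is an instance. Coordinates with flat level sets are familiar from Temple's systems of conservation laws [20]. What appears to be new is the converse in §4, together with §§5 and 6.

Isotonic distributional regression [9] and isotonic conditional laws [1] use the stochastic order. They are optimal for a class of scores which includes the ranked probability score but not the logarithmic score. Likelihood under the likelihood ratio order is treated in [13]. For distributions on two points, (1.2) is the mixture representation of the logarithmic score [18]. The function $\theta_P/\pi$ is Krein's spectral shift function ([2], [12]); its relation to point masses and singular parts is described in [15].

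**2. Definitions.** The class $\mathscr L\subset\mathscr S$ contains $\emptyset$ and $\Omega$ and is closed under countable unions and intersections. It will be assumed closed also under modification by null sets, which changes no integral. A real $h$ is *$\mathscr L$-measurable* if $\{h<t\}\in\mathscr L$ for all $t$. Such functions form a convex cone, closed under a.e. limits ([3], §3). For $\mu(B)>0$, the mean of $f$ over $B$ is denoted by $f_B$.

Let $U\subset R^d$ be open and convex, $d\ge2$. Call $\Phi$ *regular* if it is $C^\infty$ on $U$ with positive definite Hessian $A(u)$. Then $\Delta_\Phi(u,v)=\Phi(u)-\Phi(v)-\nabla\Phi(v)\cdot(u-v)$, and

$$\Delta_\Phi(u,v')=\Delta_\Phi(u,v)+\Delta_\Phi(v,v')+(u-v)\cdot[\nabla\Phi(v)-\nabla\Phi(v')]. \tag{2.1}$$

A *chart* is a $C^\infty$ diffeomorphism $w=(w_1,\dots,w_d)$ of $U$ onto an open convex set $W$. Set $I_i=w_i(U)$. The symbol $\nabla$ refers to the variable $u$, while $\partial_i$ denotes differentiation in $w_i$ with the other $w_j$ fixed.

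A *cone order* is a relation
$$u\preceq v\iff w(v)-w(u)\in K,$$
where $w$ is a chart and $K$ is a closed convex cone which has interior points and contains no line. Let $K^*$ be the dual cone. A map $h:\Omega\to U$ is $\mathscr L$-measurable if $n\cdot w(h)$ is so for every $n\in K^*$. When $\mathscr L$ consists of the lower sets of an ordering of $\Omega$, these are the order-preserving maps. A *best fit* to $f$ is an $\mathscr L$-measurable minimizer of $J_\Phi(f,\cdot)$.

A chart is *flat* if every level set $\{w_i=t\}$, $t\in I_i$, is the intersection of $U$ with a hyperplane. There is then an affine function $\ell_{i,t}$, with unit gradient and smooth in $t$, which has the sign of $w_i-t$ throughout $U$. Given locally finite positive measures $\nu_i$ on $I_i$ and points $t_i\in I_i$, set

$$\Phi(u)=\sum_i\int_{t_i}^{w_i(u)}\ell_{i,t}(u)\,d\nu_i(t). \tag{2.2}$$

Here $\int_a^b$ means $\int_{[a,b)}$ if $a\le b$, and $-\int_{[b,a)}$ otherwise. This $\Phi$ is convex, being a mixture of the functions $\ell_{i,t}^+$ $(t\ge t_i)$ and $\ell_{i,t}^-$ $(t<t_i)$. With the subgradient $\sum_i\int_{t_i}^{w_i(u)}\nabla\ell_{i,t}\,d\nu_i(t)$, its Young form is

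$$\Delta_\Phi(u,v)=\sum_i\int_{w_i(v)}^{w_i(u)}\ell_{i,t}(u)\,d\nu_i(t). \tag{2.3}$$

Let $\mathscr T(w)$ be the class of functions (2.2), with arbitrary affine functions added.

For regular $\Phi$ and any chart, set $e_i=\partial_i\nabla\Phi=A\,\partial_iu$. The chart is *orthogonal for $\Phi$* if $\nabla w_i\cdot A^{-1}\nabla w_j=0$ for $i\ne j$. Since $\nabla w_i\cdot\partial_ju=\delta_{ij}$, this holds if and only if each $e_i$ is a multiple of $\nabla w_i$. The multiple is then positive.

LEMMA 2.1. *For a regular $\Phi$ and a chart $w$, the following are equivalent:*

(i) *$w$ is flat and $\Phi\in\mathscr T(w)$, the $\nu_i$ having smooth positive densities $\rho_i$;*

(ii) *$w$ is flat and orthogonal for $\Phi$;*

(iii) *each $e_i$ is a positive multiple of $\nabla w_i$ and is a function of $w_i$ alone.*

*Proof.* Under (i), $e_i=\rho_i(w_i)\nabla\ell_{i,w_i}$, which gives (ii).

Under (ii), $e_i$ is a scalar function times $\nabla\ell_{i,w_i}$. For $j\ne i$, the two sides of $\partial_je_i=\partial_ie_j$ are therefore multiples of $\nabla w_i$ and $\nabla w_j$ respectively, so both vanish. As $W$ is convex, (iii) follows.

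Under (iii), the connected hypersurface $\{w_i=t\}$ has the constant normal $e_i(t)$, and so lies in a hyperplane. It is open and closed in the section of $U$ by that hyperplane, hence equal to it. The function (2.2) with densities $\rho_i=|e_i|$ has the same Hessian as $\Phi$. This proves (i).

For example, let $U$ be the open simplex of distributions $(p_0,\dots,p_d)$ and let $\Phi=\sum p_k\log p_k$. Then $\Delta_\Phi$ is relative entropy and $A^{-1}$ is the covariance form. This $\Phi$ is not a sum of functions of $d$ linear forms, since the forms $A^{-1}(p)$ span a space of dimension $d(d+1)/2>d$.

The hazard rate order has the chart $w_i=\sum_{k\ge i}p_k/\sum_{k\ge i-1}p_k$. It is flat, and it is orthogonal because the random variables $1_{k\ge i}-w_i1_{k\ge i-1}$ are martingale differences. The stochastic order has the chart $\sum_{k\ge i}p_k$, and the likelihood ratio order has the chart $\log(p_i/p_{i-1})$. These are flat but not orthogonal: for $i=1$, $j=2$ the inner products are $p_0\sum_{k\ge2}p_k$ and $-1/p_1$.

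**3. Fitting a random vector.** Given real measurable functions $v_t$, define for $L\in\mathscr L$
$$r_t(L)=\int_Lv_t^+\,d\mu+\int_{L^c}v_t^-\,d\mu .$$
The following lemma is stated in the generality needed in §6.

LEMMA 3.1. *Let $\mu$ be σ-finite, and let $T$ be a dense subset of an open interval $I$. Suppose that each $r_t$, $t\in T$, is finite somewhere on $\mathscr L$, and that for $s<t$ in $T$ and $B\in\mathscr S$,*

$$\int_Bv_s^+d\mu\le\int_Bv_s^-d\mu\quad\Longrightarrow\quad\int_Bv_t^+d\mu\le\int_Bv_t^-d\mu . \tag{3.1}$$

*Then there is an $\mathscr L$-measurable $\gamma$ with values in $[\inf I,\sup I]$ such that $\{\gamma\le t\}$ minimizes $r_t$ on $\mathscr L$ for all but countably many $t\in T$.*

*Proof.* Fix $t$, let $m=\inf r_t$, and choose $M_n\in\mathscr L$ with $r_t(M_n)\le m+2^{-n}$. The identity
$$r_t(L\cup L')+r_t(L\cap L')=r_t(L)+r_t(L')$$
gives $r_t(M_n\cup\dots\cup M_k)\le m+2^{1-n}$. Two applications of Fatou's lemma show that $\limsup M_n$ is a minimizer. In the same way, countable unions of minimizers are minimizers. Hence there is a minimizer $L_t$ which contains every other up to a null set.

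Let $s<t$ and $B=L_s\setminus L_t$. From $r_s(L_s)\le r_s(L_s\cap L_t)$ and the finiteness of $r_s(L_s)$ follows the first inequality in (3.1). The second then gives $r_t(L_t\cup L_s)\le r_t(L_t)$, so $B$ is null.

Choose a countable dense $T_0\subset T$ and set $\gamma(\omega)=\inf\{t\in T_0:\omega\in L_t\}$, the infimum of the empty set being $\sup I$. Then $\gamma$ is $\mathscr L$-measurable, and $\{\gamma<t\}\subset L_t\subset\{\gamma\le t\}$ up to null sets. Since $\{\gamma=t\}$ is null for all but countably many $t$, the lemma follows.

If $v_t$ is integrable and $L$ minimizes $r_t$, comparison with $L\cap L'$ and $L\cup L'$ gives

$$\int_{L\setminus L'}v_t\,d\mu\le0\le\int_{L'\setminus L}v_t\,d\mu,\qquad L'\in\mathscr L. \tag{3.2}$$

THEOREM 3.1. *Let $w$ be flat, let $K$ be the positive orthant, and let $f:\Omega\to U$ be integrable. Suppose either that $W$ is a product of intervals, or that $W$ is a sublattice of $R^d$ and the range of $f$ lies in a compact subset of $U$. Then one function $g:\Omega\to U$ is a best fit to $f$ for every $\Phi\in\mathscr T(w)$. If $\Omega$ is finite, with positive masses, then*

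$$w_i(g(\omega))=\min_{L\ni\omega}\ \max_{L'\not\ni\omega}\ w_i(f_{L\setminus L'}),\qquad L,L'\in\mathscr L. \tag{3.3}$$

*Proof.* Fix $i$ and take $v_t=\ell_{i,t}(f)$ for $t\in I_i$. If $\mu(B)>0$, then $f_B\in U$, and $\int_Bv_t\,d\mu=\mu(B)\ell_{i,t}(f_B)$ has the sign of $w_i(f_B)-t$. Thus (3.1) holds. Write $\gamma_i$ and $r_{i,t}$ for the objects in Lemma 3.1. Since $t\mapsto v_t$ is continuous in $L^1$, a limit from the right shows that $\{\gamma_i\le t\}$ minimizes $r_{i,t}$ for every $t\in I_i$. By (3.2), for $L\in\mathscr L$ and sets $B$ of positive measure,

$$w_i(f_B)\le t\ \text{ if }B=\{\gamma_i\le t\}\setminus L,\qquad w_i(f_B)\ge t\ \text{ if }B=L\cap\{\gamma_i>t\}. \tag{3.4}$$

It will be shown that $\gamma=(\gamma_1,\dots,\gamma_d)$ lies in $W$ a.e. Suppose $B=\{\gamma_i=\sup I_i\}$ has positive measure. Letting $t\uparrow\sup I_i$ in the second part of (3.4), with $L=\Omega$, gives $w_i(f_B)\ge\sup I_i$. This is impossible, since $I_i$ is open. The lower end is treated likewise. So $\gamma_i\in I_i$ a.e., which settles the case of a product.

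In the other case, let $C\subset U$ be a compact convex set containing the range of $f$. Consider the sets $B=\{\gamma_i>s,\ \gamma_j\le t\}$ with rational $s\in I_i$, $t\in I_j$. Almost every $\omega$ belongs only to those of positive measure, and for these (3.4) gives $w_i(f_B)\ge s$ and $w_j(f_B)\le t$. Let $s\uparrow\gamma_i(\omega)$ and $t\downarrow\gamma_j(\omega)$. By compactness there are points $u_{ij}\in C$ with
$$w_i(u_{ij})\ge\gamma_i(\omega),\qquad w_j(u_{ij})\le\gamma_j(\omega).$$
Hence $\gamma(\omega)=\bigvee_i\bigwedge_jw(u_{ij})\in W$.

Set $g=w^{-1}(\gamma)$, modified on a null set. By (2.3) and Tonelli's theorem, for $\mathscr L$-measurable $h$,
$$J_\Phi(f,h)=\sum_i\int r_{i,t}(\{w_i(h)\le t\})\,d\nu_i(t).$$
Every integrand is least when $h=g$.

Finally, let $\Omega$ be finite. For $t>\gamma_i(\omega)$, the choice $L=\{\gamma_i\le t\}$ in (3.3) and the first part of (3.4) show that the right member is at most $t$. For $t<\gamma_i(\omega)$, the choice $L'=\{\gamma_i\le t\}$ and the second part show that it is at least $t$. This proves (3.3).

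**4. Orders which admit a common best fit.** Fix a cone order. A *two-point problem* is one in which $\Omega=\{1,2\}$, with positive masses, and $\mathscr L=\{\emptyset,\{1\},\Omega\}$. The data are $f_1,f_2\in U$, and the constraint is $h_1\preceq h_2$.

Two regular functions $\Phi,\tilde\Phi$ *agree* if in every two-point problem they have a common best fit. They are *in general position* if their Hessians $A,\tilde A$ are such that $\tilde AA^{-1}$ has $d$ distinct eigenvalues on a dense subset of $U$.

THEOREM 4.1. *For a regular $\Phi$ and a cone order, the following are equivalent:*

(a) *$\Phi$ agrees with some regular function in general position with it;*

(b) *after a linear change of $w$, the cone $K$ is the positive orthant, $W$ is a sublattice of $R^d$, and $w$ is flat and orthogonal for $\Phi$.*

*When these hold, the regular functions which agree with $\Phi$ are exactly the regular members of $\mathscr T(w)$.*

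Two lemmas precede the proof.

LEMMA 4.1. *Let $n\in K^*$ and $\varphi=n\cdot w$. Let $u\preceq v$ and $\varphi(u)=\varphi(v)$. For small $\varepsilon>0$ and equal masses, $(u,v)$ is the only best fit for $\Phi$ to*
$$f_1=u+\varepsilon A(u)^{-1}\nabla\varphi(u),\qquad f_2=v-\varepsilon A(v)^{-1}\nabla\varphi(v).$$

*Proof.* Fix closed balls of radius $\delta$ about $u$ and $v$, contained in $U$. Let $h_1\preceq h_2$ lie in these balls. By (2.1) and Taylor's formula, twice the excess of $J_\Phi(f,h)$ over its value at $(u,v)$ is
$$\Delta_\Phi(u,h_1)+\Delta_\Phi(v,h_2)+\varepsilon[\varphi(h_2)-\varphi(h_1)]+\varepsilon\,O(|h_1-u|^2+|h_2-v|^2).$$
The bracket is nonnegative, and for small $\varepsilon$ the first two terms dominate the last. So the excess is positive unless $h=(u,v)$.

For a unit vector $e$, $\Delta_\Phi(f_1,f_1+se)=\int_0^s\tau\,e\cdot A(f_1+\tau e)e\,d\tau$ increases with $s$, and the same holds for $f_2$. Hence, if $h_1$ or $h_2$ lies outside its ball, $J_\Phi(f,h)$ exceeds a positive constant independent of small $\varepsilon$. The value at $(u,v)$ tends to zero with $\varepsilon$, and the lemma follows.

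A vector $n$ spans an *exposed ray* of $K^*$ if, for some $k\in K$, the set $\{n'\in K^*:n'\cdot k=0\}$ is that ray. The cone $K^*$ has interior points and contains no line. It is therefore the closed convex hull of its exposed rays ([16], Corollary 18.7.1).

Define a matrix $M(u)$, similar to $\tilde AA^{-1}(u)$, by requiring that at the point $u$
$$\tilde AA^{-1}\nabla(n\cdot w)=\sum_i(M(u)n)_i\nabla w_i\qquad\text{for all }n .$$

LEMMA 4.2. *Suppose $\Phi$ and $\tilde\Phi$ agree, and let $k$ expose the ray spanned by $n$. Then $M(u)n=\lambda(u)n$ for all $u$, where $\lambda$ is smooth and positive. As a function of $w$, $\lambda$ has derivative zero in the direction $k$.*

*Proof.* Given $u$, define $v$ by $w(v)=w(u)+sk$ with $s>0$ small, and take the data of Lemma 4.1. Then $(u,v)$ is a best fit for $\tilde\Phi$ also. In the variables $x=w(h_1)$, $y=w(h_2)$, the gradient of $2J_{\tilde\Phi}(f,\cdot)$ at this point is
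$$(-\varepsilon M(u)n,\ \varepsilon M(v)n).$$
Small common translations of $x$ and $y$ are admissible, so $M(u)n=M(v)n$. Call this vector $n'$. Small displacements of $y$ along any vector of $K$, and along $-k$, are also admissible. So $n'\in K^*$ and $n'\cdot k=0$, and $n'$ is a multiple of $n$. Thus $n$ is an eigenvector of $M(u)$, and $\lambda(u)=\lambda(v)$. The eigenvalues of $\tilde AA^{-1}$ are positive, and $\lambda=n\cdot Mn/|n|^2$ is smooth.

*Proof of Theorem 4.1.* Assume (a). At a point where the eigenvalues are distinct, $M(u)$ has just $d$ eigenlines, and each contains at most one ray of $K^*$. By Lemma 4.2, $K^*$ has at most $d$ exposed rays. Having interior points, it is spanned by $d$ independent vectors. After a linear change of $w$, both $K^*$ and $K$ are the positive orthant.

The $i$th coordinate ray is exposed by every $k$ with $k_i=0$ and all other components positive. Lemma 4.2 therefore gives

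$$\tilde AA^{-1}\nabla w_i=\lambda_i\nabla w_i,\qquad\partial_j\lambda_i=0\quad(j\ne i). \tag{4.1}$$

Set $\xi_i=A^{-1}\nabla w_i$, so that $\tilde A\xi_i=\lambda_iA\xi_i$. By the symmetry of $A$ and $\tilde A$, $\xi_i\cdot A\xi_j=0$ wherever $\lambda_i\ne\lambda_j$, and by continuity everywhere. Hence $w$ is orthogonal for $\Phi$, and $\partial_iu$ is a multiple of $\xi_i$. Consequently

$$\partial_i\nabla\Phi=e_i,\qquad\partial_i\nabla\tilde\Phi=\lambda_i(w_i)\,e_i. \tag{4.2}$$

Equality of mixed derivatives, applied to both equations, yields for $j\neq i$
$$\lambda_i\,\partial_je_i=\lambda_j\,\partial_ie_j=\lambda_j\,\partial_je_i .$$
So $\partial_je_i=0$ on a dense set, and therefore everywhere. By Lemma 2.1, $w$ is flat and $\Phi\in\mathscr T(w)$.

It remains to show that $W$ is a lattice. Consider any two-point problem, with mean $\bar f=f_\Omega$. By (a) it has a best fit $g$; put $x=w(g_1)$ and $y=w(g_2)$. By (2.3), the derivative of $\Delta_\Phi(u,v)$ with respect to $t=w_i(v)$ is $-\rho_i(t)\ell_{i,t}(u)$. Since $W$ is open, there are two cases for each $i$.

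If $x_i<y_i$, both may be varied freely. Then $x_i=w_i(f_1)$ and $y_i=w_i(f_2)$, and by flatness $w_i(\bar f)$ lies between them.

If $x_i=y_i=t$, moving them together gives $w_i(\bar f)=t$. Lowering $x_i$ gives $w_i(f_1)\ge t$, and raising $y_i$ gives $w_i(f_2)\le t$.

It follows that

$$x=w(f_1)\wedge w(\bar f),\qquad y=w(f_2)\vee w(\bar f). \tag{4.3}$$

As $U$ is open, any two of its points occur as $f_1,\bar f$ in some problem, and as $f_2,\bar f$ in another. So $W$ is a sublattice, and (b) is proved.

Assume (b). By Lemma 2.1 and Theorem 3.1, $\Phi$ agrees with every regular member of $\mathscr T(w)$. The member with densities $i\rho_i$ has relative eigenvalues $1,\dots,d$, which gives (a).

Finally, let $\tilde\Phi$ be any regular function agreeing with $\Phi$. Lemma 4.2 gives (4.1), and orthogonality for $\Phi$ then gives (4.2). So $\tilde\Phi$ satisfies condition (iii) of Lemma 2.1, and belongs to $\mathscr T(w)$. This completes the proof.

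No assumption of general position is needed in the next result.

COROLLARY 4.1. *Suppose $K$ is not the direct sum of two nonzero cones. If two regular functions agree, one is a constant multiple of the other plus an affine function.*

*Proof.* The matrix $M(u)$ is diagonalizable. By Lemma 4.2, $K^*$ is the direct sum of its intersections with the eigenspaces. Since $K^*$ is indecomposable along with $K$, there is only one eigenspace, and $\tilde A=\lambda A$. Equality of mixed derivatives gives $(\partial_j\lambda)e_i=(\partial_i\lambda)e_j$. The $e_i$ are independent and $d\ge2$, so $\lambda$ is constant.

THEOREM 4.2. *Under condition* (b), *the following are equivalent:*

(i) *the level hyperplanes of each $w_i$ are parallel, so that $\Phi$ is a sum of functions of $d$ linear forms;*

(ii) *$\Phi$ agrees with a regular quadratic function;*

(iii) *the best fit satisfies* (1.1) *in every two-point problem.*

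*Proof.* Under (i), $w$ is orthogonal for the sum of the squares of the $d$ linear forms, which gives (ii). Also, by (4.3), each linear form of $g$ is the real best fit to the same form of $f$. Theorem 5.1 of [3], applied to each summand, gives (iii).

Assume (ii), and let $S$ be the constant Hessian of the quadratic. By the last paragraph of the proof of Theorem 4.1, this function satisfies Lemma 2.1. Its vectors $e_i$ thus obey $e_i(w_i)\cdot S^{-1}e_j(w_j)=0$ for $j\ne i$. If $w_i$ alone is varied, $e_i$ remains perpendicular to $d-1$ fixed independent vectors. So its direction is constant, which is (i).

Assume (iii). Apply Lemma 4.1 with $v=u$ and $\varphi=w_i$. By (2.1), inequality (1.1) for these data reads
$$\xi_i(u)\cdot[\nabla\Phi(h_2)-\nabla\Phi(h_1)]\ge0\qquad\text{for all }h_1\preceq h_2 .$$
Hence $\xi_i(u)\cdot e_j(v)\ge0$ for all $u,v,i,j$. The bases $\{\xi_i(u)\}$ and $\{e_i(u)\}$ are dual, so each $e_j(v)$ lies in the cone spanned by the $e_i(u)$. By symmetry this cone does not depend on $u$. By continuity neither does the direction of any $e_i$, and (i) follows.

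**5. A representation of relative entropy.** For a probability distribution $P$ on the line and $\operatorname{Im}z>0$, set $\theta_P(z)=\arg G_P(z)\in(0,\pi)$. For a function $\eta$, set $C_\eta(z)=\pi^{-1}\int\eta(t)\,dt/(t-z)$. The following facts are classical ([2], [8], [12]).

1°. For a.e. real $t$, $G_P$ has a finite nonzero vertical limit $G_P(t)$, and $\pi^{-1}\operatorname{Im}G_P(t)$ is the density of the absolutely continuous part of $P$. The function $\theta_P(z)$ is the Poisson integral of $\theta_P(t)$, which will be called the *phase* of $P$.

2°. A holomorphic $G$ with $\operatorname{Im}G\ge0$ and $yG(iy)$ bounded is the transform of a finite positive measure of mass $\lim_{y\to\infty}-iyG(iy)$. Consequently, if $\eta$ has bounded support and $0\le\theta_P+\eta\le\pi$, then $G_Pe^{C_\eta}$ is the transform of a probability distribution with phase $\theta_P+\eta$.

3°. With $\eta=\theta_P-\pi1_{(0,\infty)}$, one has $G_P(z)=-z^{-1}e^{C_\eta(z)}$, the integral converging absolutely. In particular the phase determines $P$.

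For $\zeta=x+iy\ne0$ with $y\ge0$, and for $0\le\beta\le\pi$, define

$$\Lambda(\zeta,\beta)=\int_0^\beta(x-y\cot\alpha)^+d\alpha+\int_\beta^\pi(x-y\cot\alpha)^-d\alpha . \tag{5.1}$$

Since $x-y\cot\alpha$ has the sign of $\alpha-\arg\zeta$, this equals $\int_{\arg\zeta}^\beta(x-y\cot\alpha)\,d\alpha$. It vanishes at $\beta=\arg\zeta$ and increases strictly as $\beta$ moves away on either side. It is continuous in $\zeta$ for $0<\beta<\pi$, and jointly lower semicontinuous by Fatou's lemma. If $\zeta,\zeta'$ have positive imaginary parts $y,y'$, integration gives

$$\Lambda(\zeta,\arg\zeta')=y\log(y/y')+\operatorname{Im}\,[\zeta\log(\zeta'/\zeta)]. \tag{5.2}$$

THEOREM 5.1. *For all probability distributions $P,Q$ on the line,*

$$\pi D(P\|Q)=\int\Lambda(G_P(t),\theta_Q(t))\,dt, \tag{5.3}$$

*the value $+\infty$ being allowed. Moreover, every measurable $\beta:R\to[0,\pi]$ with $\int\Lambda(G_P(t),\beta(t))\,dt<\infty$ is a.e. the phase of a probability distribution.*

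*Proof that the integral in* (5.3) *is at most $\pi D(P\|Q)$.* Suppose $D(P\|Q)<\infty$. Then $d\kappa=\log(dP/dQ)\,dP$ is a finite signed measure of total mass $D(P\|Q)$. Jensen's inequality, with the positive weight $\operatorname{Im}(y-z)^{-1}$, gives
$$\operatorname{Im}G_P\,\log(\operatorname{Im}G_P/\operatorname{Im}G_Q)\le\operatorname{Im}G_\kappa$$
in the upper half-plane. Hence, by (5.2),
$$0\le\Lambda(G_P(z),\theta_Q(z))\le V(z),\qquad V=\operatorname{Im}\,[G_\kappa+G_P\log(G_Q/G_P)].$$
The function $V$ is harmonic and nonnegative. As $y\to\infty$, $yG_P(iy)$ is bounded and $G_Q(iy)/G_P(iy)\to1$, so $yV(iy)\to D(P\|Q)$. By the Herglotz representation, $V=\operatorname{Im}G_\sigma$ for a positive measure $\sigma$ of mass $D(P\|Q)$. Thus $\int V(t+i\varepsilon)\,dt=\pi D(P\|Q)$ for all $\varepsilon>0$. Let $\varepsilon\to0$ and apply Fatou's lemma.

*Proof of the remaining assertions.* Let $E=\int\Lambda(G_P,\beta)\,dt<\infty$. By 3°, it suffices to find a distribution $Q$ with phase $\beta$ and $\pi D(P\|Q)\le E$.

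Let $P_n$ be the convolution of $P$ with the Cauchy distribution of scale $1/n$. Its transform $G_n(z)=G_P(z+i/n)$ belongs to the Hardy class $H^2$. Let $p_n>0$ be its density and $\theta_n$ its phase. For $|t|>n$ set $\beta_n(t)=\theta_n(t)$. For $|t|\le n$ let $\beta_n(t)$ be the point nearest to $\beta(t)$ in

$$\{\alpha:\ \Lambda(G_n(t),\alpha)\le\Lambda(G_P(t),\beta(t))\}. \tag{5.4}$$

For a.e. $t$ this is a closed subinterval of $(0,\pi)$ containing $\theta_n(t)$.

Then $\beta_n\to\beta$ a.e. Where $\beta=\theta_P$, this follows from $\theta_n\to\theta_P$. Elsewhere, any $\alpha$ strictly between $\theta_P(t)$ and $\beta(t)$ satisfies
$$\Lambda(G_n(t),\alpha)\to\Lambda(G_P(t),\alpha)<\Lambda(G_P(t),\beta(t)),$$
and so belongs to (5.4) for large $n$.

The function $\eta=\beta_n-\theta_n$ is bounded with bounded support, so $C_\eta\in H^2$. By 2°, $G_ne^{C_\eta}$ is the transform of a distribution $Q_n$ with phase $\beta_n$. The density $q_n$ of its absolutely continuous part is positive a.e., since $0<\beta_n<\pi$. By (5.2),
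$$\Lambda(G_n,\beta_n)=\pi p_n\log(p_n/q_n)+\operatorname{Im}(G_nC_\eta)$$
a.e. on the line. A product of two $H^2$ functions has integral zero over the line. Therefore
$$\pi D(P_n\|Q_n)=\int\Lambda(G_n,\beta_n)\,dt\le E .$$

Along a subsequence, $Q_n$ converges weakly on the compact space $R\cup\{\infty\}$ to a distribution $\bar Q$. Also $P_n\to P$. Relative entropy is jointly lower semicontinuous under weak convergence ([6], Lemma 1.4.3), so $\pi D(P\|\bar Q)\le E$. Hence $c=\bar Q(R)>0$. Let $Q$ be $c^{-1}\bar Q$ restricted to $R$. Then
$$\pi D(P\|Q)=\pi D(P\|\bar Q)+\pi\log c\le E .$$
Finally $G_{Q_n}(z)\to cG_Q(z)$, so $\theta_Q(z)$ is the limit of the Poisson integrals of $\beta_n$. Thus $Q$ has phase $\beta$, and the theorem is proved.

**6. Fitting a random distribution.** Define the *phase order* by
$$P\preceq Q\iff\theta_P(t)\ge\theta_Q(t)\ \text{ a.e.}$$
It can be described without complex analysis. For $\operatorname{Im}z>0$ let
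$$m_P(z)=\frac{\int y\,|y-z|^{-2}\,dP(y)}{\int|y-z|^{-2}\,dP(y)},$$
the mean of $P$ reweighted by a Cauchy density. Then $\cot\theta_P(z)=(m_P(z)-\operatorname{Re}z)/\operatorname{Im}z$. By 1°, $P\preceq Q$ if and only if $m_P(z)\le m_Q(z)$ for all $z$.

THEOREM 6.1. *If $P$ precedes $Q$ in the likelihood ratio order, then $P\preceq Q$. If $P\preceq Q$, then $P$ precedes $Q$ in the stochastic order.*

*Proof.* Reweighting both distributions by one positive function preserves the likelihood ratio order, and that order implies the order of the means. This proves the first statement.

Let $P\preceq Q$, and set $\eta=(\theta_P-\theta_Q)1_{[-n,n]}\ge0$. Let $P_n$ be the distribution with transform $G_Qe^{C_\eta}$. By 3°, $G_{P_n}\to G_P$ pointwise, so $P_n\to P$ weakly. It suffices to compare the distribution functions $F_n$ of $P_n$ and $F$ of $Q$.

By 2°, $e^{C_\eta}=1+G_\sigma$ for a finite positive measure $\sigma$. Integration by parts gives
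$$\int\frac{F_n(x)-F(x)}{(x-z)^2}\,dx=G_{P_n}(z)-G_Q(z)=\iint\frac{dQ(y)\,d\sigma(t)}{(y-z)(t-z)}=\int\frac{d\tau(x)}{(x-z)^2}.$$
Here $\tau$ is the mixture, with respect to $Q\times\sigma$, of the uniform distributions on the intervals with ends $y$ and $t$. The Poisson integral of $(F_n-F)\,dx-d\tau$ thus has zero gradient. It tends to zero along the imaginary axis, and so vanishes. Hence $(F_n-F)\,dx=d\tau\ge0$, as required.

A *random distribution* is a Markov kernel $h$ from $\Omega$ to the line. Call it $\mathscr L$-measurable if $m_h(z)$, or equivalently $-\theta_h(z)$, is $\mathscr L$-measurable for every $z$. This holds if and only if $-\theta_h(t)$ is $\mathscr L$-measurable for a.e. real $t$. One direction is a passage to the limit. The other holds because a Poisson average of members of a closed convex cone in $L^2(\mu)$ belongs to the cone.

For any measurable weight $\rho(t,\alpha)\ge0$, let $D_\rho(P\|Q)$ denote the right member of (1.2) with the factor $\rho(t,\alpha)$ inserted in the integrand. By Theorem 5.1, $D_1=D$.

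THEOREM 6.2. *Let $f$ be a random distribution such that $\int D(f\|h_0)\,d\mu<\infty$ for some $\mathscr L$-measurable $h_0$. Then there is an $\mathscr L$-measurable random distribution $g$ such that*

$$\int D_\rho(f\|g)\,d\mu\le\int D_\rho(f\|h)\,d\mu \tag{6.1}$$

*for every $\mathscr L$-measurable $h$ and every $\rho$. In particular $g$ minimizes mean relative entropy.*

*If $\Omega$ is finite, with positive masses, the hypothesis always holds, and for a.e. $t$*

$$\theta_{g(\omega)}(t)=\max_{L\ni\omega}\ \min_{L'\not\ni\omega}\ \theta_{f_{L\setminus L'}}(t),\qquad L,L'\in\mathscr L, \tag{6.2}$$

*where $f_B$ is the $\mu$-weighted mixture of the $f(\omega)$ over $B$.*

*Proof.* Give $\Omega\times R$ the measure $d\mu\,dt$. Let $\mathscr L^*$ be the σ-lattice of measurable sets whose $t$-sections belong to $\mathscr L$ for a.e. $t$. Boundary values of transforms are jointly measurable in $(\omega,t)$, being limits along $t+i/n$. For $-\pi<s<0$ set
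$$v_s(\omega,t)=\operatorname{Re}G_{f(\omega)}(t)-\operatorname{Im}G_{f(\omega)}(t)\cot(-s).$$
This is non-increasing in $s$, so (3.1) holds. By (5.1) and Tonelli's theorem, any measurable $\beta(\omega,t)$ with values in $[0,\pi]$ satisfies

$$\iint\Lambda(G_f,\beta)\,dt\,d\mu=\int_{-\pi}^0r_s(\{-\beta\le s\})\,ds. \tag{6.3}$$

For $\beta=\theta_{h_0}$ the left member is finite, by Theorem 5.1. So for a.e. $s$, $r_s$ is finite at a member of $\mathscr L^*$. Lemma 3.1 provides an $\mathscr L^*$-measurable $\gamma$, with values in $[-\pi,0]$, such that $\{\gamma\le s\}$ minimizes $r_s$ for a.e. $s$.

It follows that (6.3) is finite for $\beta=-\gamma$. By the second part of Theorem 5.1, for a.e. $\omega$ the function $-\gamma(\omega,\cdot)$ is the phase of a distribution $g(\omega)$. By 3°, $g$ is a Markov kernel, and by construction it is $\mathscr L$-measurable.

Let $h$ be $\mathscr L$-measurable, and let $s$ be a value for which $\{\gamma\le s\}$ is a minimizer. For a Borel set $Z\subset R$, the set which coincides with $\{-\theta_h\le s\}$ on $\Omega\times Z$ and with $\{\gamma\le s\}$ elsewhere belongs to $\mathscr L^*$. Since $Z$ is arbitrary and the minimum is finite, for a.e. $t$
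$$\int_{\{\gamma\le s\}}v_s^+d\mu+\int_{\{\gamma>s\}}v_s^-d\mu\le\int_{\{-\theta_h\le s\}}v_s^+d\mu+\int_{\{-\theta_h>s\}}v_s^-d\mu,$$
the integrals being taken over $t$-sections. Multiplication by $\rho(t,-s)$ and integration in $t$ and $s$ give (6.1).

If $\Omega$ is finite, the constant $h_0=f_\Omega$ satisfies the hypothesis. Repeat the preceding comparison with each of the finitely many sets $L\times R$, $L\in\mathscr L$. It shows that for a.e. $(t,s)$ the section of $\{\gamma\le s\}$ is a minimizer on $\mathscr L$, so (3.2) applies to it. For nonempty $B$ and a.e. $t$, $G_{f_B}(t)\ne0$, and $\int_Bv_s\,d\mu$ has the sign of $-\theta_{f_B}(t)-s$. The argument for (3.3), with $-\theta(t)$ in place of $w_i$, now gives (6.2).

**7. Concluding remarks.**

1°. Let $\Omega$ be a finite partially ordered set of populations, and $\mathscr L$ its class of lower sets. Let $f(\omega)$ be the empirical distribution of the sample from $\omega$, and let $\mu$ be proportional to the sample sizes. Minimizing $\int D(f\|h)\,d\mu$ is the same as maximizing the product of the probabilities assigned to the observations. Formula (6.2) thus gives a maximum likelihood estimate among all families of distributions on the line which increase in the phase order.

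2°. Let $P$ give positive masses $p_k$ to fixed points $a_0<\dots<a_d$. Then $G_P$ has one zero $z_i$ in each interval $(a_{i-1},a_i)$. By partial fractions,
$$p_k=\frac{\prod_i(a_k-z_i)}{\prod_{j\ne k}(a_k-a_j)},$$
so $w_i=-z_i$ is a chart onto a product of intervals. It is flat, and it defines the phase order. (In the variables $\sqrt{p_k}$, the $z_i$ are the classical elliptic coordinates on the sphere; see [19].) For two such distributions, (1.2) becomes
$$D(P\|Q)=\int_{\{t:\ G_P(t)G_Q(t)<0\}}|G_P(t)|\,dt,$$
which has the form (2.3). So for $d\ge2$ the phase order satisfies Theorem 4.1 with the multinomial likelihood. By §2 the stochastic and likelihood ratio orders do not. Neither implication in Theorem 6.1 can therefore be reversed.

3°. With three or more categories, there is no cone order for which multinomial maximum likelihood agrees with least squares. Indeed, at $p_k=\varepsilon^k$ $(k\ge1)$ the eigenvalues of the Hessian of $\sum p_k\log p_k$, relative to any fixed positive definite form, have the distinct orders $\varepsilon^{-1},\dots,\varepsilon^{-d}$. The discriminant is rational in $p$, so the two functions are in general position. Agreement would then, by Theorems 4.1 and 4.2, make the entropy a sum of functions of $d$ linear forms, contrary to §2.

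4°. The converse in §4 is proved only for regular functions and cone orders; whether it extends to more general closed partial orders is left open. No claim is made here about the sampling behaviour of the estimates.
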